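# The Integrality Gap of Fare Zone Assignment with Hard Budgets: Congestion and Maximum Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

In fare zone assignment with hard budgets one selects a heaviest set of tree edges that meets each given path in at most its budget of edges. The congestion $k$ is the largest number of paths through an edge. Ferudun showed that the integrality gap of the natural linear relaxation is at least $(k+1)/2$, and Fiorini, Luqué, Pabst and Peis showed that it is at most $k/2+1$. We prove that it is exactly $(k+1)/2$ for every $k\ge2$, and that a gap linear in $k$ requires vertices of degree linear in $k$. On trees of maximum degree $\Delta$, where $3\le\Delta\le k+1$, the gap is at most $\frac{\Delta}{2}\sqrt{k/(\Delta-1)}$, by a deterministic polynomial-time rounding. Equality holds whenever $k/(\Delta-1)$ is a perfect square.

On subcubic trees this gives the ratio $\sqrt{9k/8}$, and with $k$ part of the input the ratio $k^{1/2-\varepsilon}$ is NP-hard. We also determine the cost of ratios below the gap. Any ratio $r\ge C_0\log^2k$, for an absolute constant $C_0$, is attained in expectation in time $2^{O(k\Delta\log^4k/r^2)}$ times a polynomial. Under the randomized Exponential Time Hypothesis the exponent $k\Delta/r^2$ cannot be lowered by a factor $k^\varepsilon$, when $r$ is a fixed power of $k$ polynomially below the gap and $\Delta$ is 3 or a fixed power of $k$. On host graphs of treewidth $t$ and maximum degree $\Delta\ge4$ the gap is $\Theta(\min\{k,\sqrt{tk\Delta}\})$.

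## 1 Introduction

### 1.1 The problem

Let $G=(V,E)$ be a tree, and let $(P_i,w_i,u_i)$, $i=1,\dots,m$, be commodities, each with a path $P_i\subseteq E$, a weight and a budget. Put $w_e=\sum_{i:e\in P_i}w_i$. The operator of the network chooses a set $F$ of zone borders so as to solve

$$\mathrm{OPT}=\max\{w(F): F\subseteq E,\ |F\cap P_i|\le u_i\text{ for all }i\}.\tag{1}$$

The natural relaxation is

$$\mathrm{LP}=\max\{w^\top x: x\in[0,1]^E,\ x(P_i)\le u_i\text{ for all }i\}.\tag{2}$$

Peis, with Pabst, Kauther and Fiorini, asked how well (1) can be approximated when every edge lies on at most $k$ paths [RSW25, p. 2992]. Ferudun [Fer26] showed that the best ratio is linear in $k$ up to polylogarithmic factors, unless P = NP. He also showed that $\mathrm{LP}/\mathrm{OPT}$ can be $(k+1)/2$ [Fer26, Remark 4.6].

The upper bounds in terms of $k$ in that note make no use of the tree, and all its lower bounds are on stars with many spokes. This raises two questions. Can deeper trees or larger budgets give a worse gap than the star? How far can the upper bounds be improved when few lines meet at each station?

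### 1.2 Results

For integers $k\ge2$ and $\Delta\ge3$ put

$$D=\min\{\Delta,k+1\},\qquad g(k,\Delta)=\frac D2\sqrt{\frac{k}{D-1}}=\Theta\big(\min\{k,\sqrt{k\Delta}\}\big).$$

For a constant $\delta\ge0$ let $\mathrm{FZ}^\delta$ denote (1) on trees of congestion at most $k$ and maximum degree at most $\Delta_\delta(k)=\max\{3,\lceil k^\delta\rceil\}$. Here $k$ is part of the input, in unary.

**Theorem 1.1.** *Let $k\ge 2$ and $\Delta\ge3$.*

- **(a)** *On trees of congestion at most $k$ and maximum degree at most $\Delta$, with arbitrary budgets, a solution of value at least $\mathrm{LP}/g(k,\Delta)$ can be found in deterministic polynomial time (Theorem 3.5).*
- **(b)** *Some such instance, with all budgets 1, has $\mathrm{LP}/\mathrm{OPT}\ge\frac D2\lfloor\sqrt{k/(D-1)}\rfloor$. So the integrality gap equals $g(k,\Delta)$ whenever $k/(D-1)$ is a perfect square. Without a degree bound it equals $(k+1)/2$ (Theorem 4.2).*
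- **(c)** *For $0\le\delta\le1$ and $\varepsilon>0$, the problem $\mathrm{FZ}^\delta$ has no polynomial-time $k^{(1+\delta)/2-\varepsilon}$-approximation unless* P = NP *(Theorem 4.3). The ratio in (a) is $O(k^{(1+\delta)/2})$.*
- **(d)** *There is a constant $C_0$ such that, for $r\ge C_0\log^2k$, the instances in (a) have an $r$-approximation in expectation with running time $O^*(2^{O(k\Delta\log^4k/r^2)})$ (Theorem 5.3).*
- **(e)** *Let $\delta\ge0$, $0<\beta<\min\{1,\frac{1+\delta}2\}$ and $0<\varepsilon<1+\delta-2\beta$. Under the randomized Exponential Time Hypothesis, $\mathrm{FZ}^\delta$ has no $k^\beta$-approximation with running time $O^*(2^{O(k^{1+\delta-2\beta-\varepsilon})})$ (Theorem 5.5).*
- **(f)** *For $t\ge1$ and $\Delta\ge4$, the integrality gap on host graphs of treewidth at most $t$, maximum degree at most $\Delta$ and congestion at most $k$ is $\Theta(\min\{k,\sqrt{tk\Delta}\})$ (Theorem 6.1).*

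The notation $O^*$ hides a polynomial in the input size.

| host graphs | earlier upper bound on the gap | gap proved here |
|---|---|---|
| all trees | $k/2+1$ [FLPP26] | exactly $(k+1)/2$ |
| trees of degree $\le\Delta$, $3\le\Delta\le k+1$ | $k/2+1$ | at most $\frac\Delta2\sqrt{k/(\Delta-1)}$, exact for $k=(\Delta-1)s^2$ |
| subcubic trees | $k/2+1$ | at most $\sqrt{9k/8}$, exact for $k=2s^2$ |
| treewidth $\le t$, degree $\le\Delta$, $\Delta\ge4$ | $k-1+1/k$ [PP15] | $\Theta(\min\{k,\sqrt{tk\Delta}\})$ |

Table 1: The integrality gap of (2) at congestion $k$. Here $s$ is any positive integer. The bound of [PP15] applies in every row, and it is smaller than $k/2+1$ for $k\le3$.

### 1.3 Earlier work, new parts, and open points

The closest work is that of Fiorini, Luqué, Pabst and Peis [FLPP26], who study (1) with arbitrary edge weights. They determine the integrality gap in terms of the smallest budget, and in terms of the congestion of the budget-1 commodities. In terms of $k$ they place it in the interval $[(k+1)/2,\ k/2+1]$, and Theorem 1.1 closes this interval. For fixed $k$ they also give a $\lceil(k+1)/3\rceil$-approximation that is not relative to (2). So on trees of unbounded degree our contribution is the exact gap, and not a better ratio for fixed $k$.

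The outline of Section 3 is that of [FLPP26]: split the commodities into pieces of budget 1, guided by an optimal solution of (2), and apply the fractional local ratio method of [BHN+06]. Two steps differ. We let pieces end in the interior of edges, so that the splitting loses nothing. We then find a light neighbourhood by averaging over a subtree of suitable mass, which is where the degree enters. This averaging is a fractional form of the count that bounds the degeneracy of a graph by the order of the square root of its cutwidth (see [Klo09]). A related square-root bound is known for set packing in terms of the number of elements [HKT00].

The hardness results rest on theorems of Zuckerman [Zuc07] and of Chalermsook, Laekhanukit and Nanongkai [CLN13] for independent set. They are transferred by an extension of the star construction of [Fer26], and (c) is a direct consequence of that transfer. For independent set, ratio $r$ is known to be attainable in time $O^*(2^{O(\mathrm{tw}/r)})$, given a tree decomposition of width tw [CHLN05]. In (d) the exponent falls with $r^2$.

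The exact gap remains open when $k/(D-1)$ is not a perfect square. Our bounds then differ by a factor less than 2, which tends to 1 as $k/\Delta\to\infty$. We also do not know whether the logarithmic factors in (d) are needed.

## 2 The model

As in [Fer26, Definition 2.1], the host graph may be any graph, budgets are nonnegative integers, and commodity weights are nonnegative. We take the weights to be rational. All upper bounds hold for arbitrary edge weights $w\ge0$, and all lower bounds use weights induced by commodities. The *integrality gap* of a class is the supremum of $\mathrm{LP}/\mathrm{OPT}$ over its instances with $\mathrm{OPT}>0$.

We write $n=|V|$, and $\alpha(H)$ is the independence number of a graph $H$. Logarithms are binary unless a base is shown. Constants in exponents are rational. The randomized Exponential Time Hypothesis (rETH) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O^*(2^{cN})$. A ratio $r$ in expectation becomes a ratio $2r$ with high probability by repetition.

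We use four known facts.

- **(F1)** For every $\varepsilon>0$ it is NP-hard to approximate independent set on $N$ vertices within $N^{1-\varepsilon}$ [Zuc07].
- **(F2)** Under rETH, for $0<c\le\frac14$ and $\varepsilon>0$, no randomized algorithm approximates independent set within $N^c$ in time $O^*(2^{O(N^{1-c-\varepsilon})})$. This is the case $r=N^c$ of [CLN13, Theorem 1.2].
- **(F3)** Suppose that for every $X\subseteq V(H)$ one can delete at most $\tau$ vertices so that each component contains at most $|X|/2$ vertices of $X$. Then $H$ has treewidth $O(\tau)$, and a maximum-weight independent set can be found in time $O^*(2^{O(\tau)})$. See [CFK+15, Chapter 7].
- **(F4)** The edges of a graph of treewidth at most $t$ can be made the leaves of a rooted binary tree with the following property. For each node, at most $t+1$ vertices are incident both with an edge below the node and with an edge not below it [RS91].

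## 3 Rounding with cut points inside edges

Let $x$ be an optimal solution of (2), on any host graph. Regard each edge $e$ as a segment of length $x_e$. Walk along each path $P_i$ from one end, and mark the points at integer distance from that end. The marks of all commodities divide each edge of positive length into intervals of positive length, which we call *cells*. Edges of length 0 have no cells.

Since $x_e\le1$, each commodity puts at most one mark in the interior of $e$. So there are at most $(k+1)|E|$ cells.

A cell $c$ on the edge $e$ has its length $\ell(c)$ and the weight $w(c)=w_e$. Hence $\sum_c\ell(c)w(c)=\mathrm{LP}$. For $j=1,\dots,\lceil x(P_i)\rceil$, the cells of $P_i$ between the distances $j-1$ and $j$ form a *piece* of $P_i$. A piece consists of consecutive cells of total length at most 1, and $P_i$ has at most $u_i$ pieces.

Two cells *conflict* if they lie on the same edge or in a common piece. Let $N[c]$ consist of $c$ and the cells in conflict with it.

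**Lemma 3.1.** *If $I$ is a set of pairwise non-conflicting cells, the edges that carry them form a feasible set of value $w(I)$.*

*Proof.* These edges are distinct. Every cell of $I$ on $P_i$ lies in one of the at most $u_i$ pieces of $P_i$, and no piece contains two cells of $I$. ∎

The next lemma is the fractional local ratio argument of [BHN+06].

**Lemma 3.2.** *Suppose that every nonempty set $A$ of cells contains a cell $c$ with $\ell(N[c]\cap A)\le\rho$. Then a feasible set of value at least $\mathrm{LP}/\rho$ can be found in polynomial time.*

*Proof.* Start with the residual weights $w$. In step $j$ let $A_j$ be the set of cells of positive residual weight, and stop if it is empty. Choose $c_j\in A_j$ minimizing $\ell(N[c_j]\cap A_j)$, and let $\epsilon_j$ be its residual weight. Subtract $\epsilon_j$ from the residual weight of every cell of $N[c_j]\cap A_j$.

Each step removes $c_j$, and at the end no residual weight is positive. Therefore

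$$\mathrm{LP}\le\sum_j\epsilon_j\,\ell(N[c_j]\cap A_j)\le\rho\sum_j\epsilon_j.$$

Now go through the cells $c_j$ in reverse order, and accept each one that conflicts with no accepted cell. For every $j$, some accepted $c_h$ with $h\ge j$ lies in $N[c_j]$. Moreover $w(c_h)=\sum_{j\le h:\,c_h\in N[c_j]}\epsilon_j$. So the accepted cells weigh at least $\sum_j\epsilon_j$, and Lemma 3.1 applies. ∎

Fix a nonempty set $A$ of cells, and write $\mu(X)=\ell(X\cap A)$ for the *mass* of a set $X$ of cells.

**Lemma 3.3** (averaging). *Let $Z$ be the set of all cells of some set of edges, and let $S\subseteq Z$ have positive mass. Then some $c\in S\cap A$ satisfies*

$$\mu(N[c])\le\mu(Z)+\frac1{\mu(S)}\sum_R\mu(R\cap S)\,\mu(R\setminus Z),\tag{3}$$

*where $R$ ranges over the pieces of all commodities.*

*Proof.* For $c\in S$, all cells on the edge of $c$ lie in $Z$. So $\mu(N[c])\le\mu(Z)+\sum_{R\ni c}\mu(R\setminus Z)$. Average this over $c\in S\cap A$ with the coefficients $\ell(c)/\mu(S)$. ∎

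**Lemma 3.4.** *If the host graph is a tree of congestion at most $k$ and maximum degree at most $\Delta$, then some $c\in A$ has $\mu(N[c])\le g(k,\Delta)$.*

*Proof.* Put $\sigma=\frac12\sqrt{k/(D-1)}$. Since $3\le D\le k+1$, we have $\sigma\ge\frac12$ and

$$g(k,\Delta)=D\sigma,\qquad k/4=(D-1)\sigma^2,\qquad (D-1)\sigma\ge1.$$

We may assume $\mu(A)>D\sigma$. Root the tree at a leaf. For an edge $f$, let $B_f$ be the set of cells on the edges strictly below $f$, and let $B_f^+$ be $B_f$ together with the cells of $f$.

The edge at the root has $\mu(B^+_f)>\sigma$. Choose a lowest edge $f$ with this property. Every child edge $h$ of $f$ then has $\mu(B_h^+)\le\sigma$.

*Case 1: $\mu(B_f)>(D-1)\sigma$.* At least $D$ child edges $h$ have $\mu(B^+_h)>0$. There are at most $\Delta-1$ child edges, so $D<\Delta$, and hence $D=k+1$.

Each of the at most $k$ commodities through $f$ contains at most one child edge of $f$. So some child edge $h$ with $\mu(B_h^+)>0$ lies on no commodity through $f$. Take $c\in A\cap B_h^+$. A commodity through the edge of $c$ that leaves the branch of $h$ contains $h$ and ends in the branch of one other child edge. Thus $N[c]$ lies in at most $k+1$ branches, and $\mu(N[c])\le(k+1)\sigma=D\sigma$.

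*Case 2: $\sigma\le\mu(B_f)\le(D-1)\sigma$.* Put $s=\mu(B_f)$ and apply (3) with $S=Z=B_f$. A piece that meets $B_f$ and its complement belongs to a commodity through $f$. The cells of that commodity in $B_f$ form an end segment of its sequence of cells, so it has only one such piece.

Hence the sum in (3) has at most $k$ nonzero terms. Each is at most $\frac14$, because its two factors add up to at most 1. The resulting bound is

$$s+\frac{k}{4s}=s+\frac{(D-1)\sigma^2}{s}\le D\sigma,$$

where the inequality is equivalent to $(s-\sigma)(s-(D-1)\sigma)\le0$.

*Case 3: $\mu(B_f)<\sigma$.* Since $\mu(B_f^+)>\sigma$, there is a point of $f$ such that $B_f$ and the part of $f$ below this point form a set $S$ of mass exactly $\sigma$. If the point lies inside a cell, split that cell in two for the purpose of this argument. Both parts inherit its pieces and its membership in $A$, so no value $\mu(N[c])$ changes.

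Let $Z=B_f^+$ and $\lambda=\mu(Z\setminus S)$. Then $0<\lambda\le x_f\le1$. A piece $R$ that meets $S$ and the complement of $Z$ contains the whole upper part $Z\setminus S$ of $f$. So there are at most $k$ such pieces, and each has $\mu(R\cap S)+\mu(R\setminus Z)\le1-\lambda$. The right-hand side of (3) is therefore at most

$$\sigma+\lambda+\frac{k(1-\lambda)^2}{4\sigma}=\sigma+\lambda+(1-\lambda)^2(D-1)\sigma\le\sigma+\lambda(D-1)\sigma+(1-\lambda)(D-1)\sigma=D\sigma.\qquad∎$$

**Theorem 3.5.** *On trees of congestion at most $k$ and maximum degree at most $\Delta$, a feasible set of value at least $\mathrm{LP}/g(k,\Delta)$ can be found in deterministic time polynomial in the input size.*

*Proof.* Solve (2), form the cells, and combine Lemmas 3.2 and 3.4. ∎

For example, at congestion 3 the rounding loses at most a factor 2 on every tree.

## 4 Trees of bounded degree and independent sets

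**Lemma 4.1.** *Let $\Delta\ge3$ and $s\ge1$, and let $H$ be a graph with at most $\Delta s$ vertices and maximum degree at most $d$. One can construct in polynomial time a tree instance $T(H)$ with $O(|V(H)|)$ vertices, maximum degree at most $\Delta$, all budgets 1 and congestion at most $s(d+1)$. It has $\mathrm{OPT}=\alpha(H)$, and every feasible set $F$ yields an independent set of size $w(F)$.*

*Proof.* Divide $V(H)$ into at most $\Delta$ groups of size at most $s$. For each group take a rooted binary tree whose leaves are the members of the group, and join all the roots to a new centre. Let $e_a$ be the edge at the leaf $a$.

For each edge $ab$ of $H$, add the path from $a$ to $b$ with weight 0 and budget 1. For each vertex $a$, add a *filler* with path $\{e_a\}$, weight 1 and budget 1.

The edges $e_a$ have weight 1, and all other edges have weight 0. The path from $a$ to $b$ contains $e_a$, $e_b$ and no other edge of weight 1. This gives the statements about values. An edge $e_a$ carries at most $d+1$ commodities, and any other edge carries at most $sd$. ∎

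**Theorem 4.2.** *Let $s=\lfloor\sqrt{k/(D-1)}\rfloor$. Some tree instance with congestion at most $k$, maximum degree at most $\Delta$ and all budgets 1 has $\mathrm{LP}/\mathrm{OPT}\ge Ds/2$. Hence the integrality gap is exactly $g(k,\Delta)$ if $k/(D-1)$ is a perfect square. On all trees of congestion at most $k$ it is exactly $(k+1)/2$.*

*Proof.* For $s=1$ use the example of [Fer26, Remark 4.6]. This is a star with $D$ spokes and a commodity of weight 1 and budget 1 on each pair of spokes. Its congestion is $D-1\le k$, only one spoke can be cut, and $x\equiv\frac12$ is feasible for (2).

For $s\ge2$ take $T(K_{Ds})$ with $D$ groups of size $s$. An edge without a filler that has $j\le s$ leaves below it carries $j(Ds-j)\le(D-1)s^2\le k$ commodities. An edge $e_a$ carries $Ds\le(D-1)s^2$ commodities. We have $\mathrm{OPT}=1$. Setting $x=\frac12$ on the edges $e_a$ and $x=0$ elsewhere shows $\mathrm{LP}\ge Ds/2$.

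The matching upper bound is Theorem 3.5. For $\Delta\ge k+1$ we have $k/(D-1)=1$ and $g(k,\Delta)=(k+1)/2$. ∎

**Theorem 4.3.** *Let $0\le\delta\le1$ and $\varepsilon>0$. Unless* P = NP*, the problem $\mathrm{FZ}^\delta$ has no polynomial-time $k^{(1+\delta)/2-\varepsilon}$-approximation, even if all budgets are 1.*

*Proof.* Given a graph $H$ on $N$ vertices, put $k=\lceil2N^{2/(1+\delta)}\rceil\ge N$ and $s=\lfloor k/N\rfloor$. Then $\Delta_\delta(k)\,s\ge k^{1+\delta}/(2N)\ge N$. Lemma 4.1 with $d=N-1$ gives an instance of $\mathrm{FZ}^\delta$ with congestion at most $sN\le k$. The stated ratio is $O(N^{1-\varepsilon})$, so (F1) applies. ∎

## 5 Ratio against running time

### 5.1 The algorithm

We partition the tree into vertical paths and keep each of them with probability about $1/r$. A pair of interacting paths survives with probability about $1/r^2$, which accounts for the exponent. For this to work, each commodity must meet only a few of the paths.

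Root the tree. A path is *vertical* if it joins a vertex to one of its descendants. The highest vertex of a commodity path is its *apex*, and it splits the path into at most two vertical *arms*. Every edge lies on at most $k$ arms. Put $L=1+\lfloor\log_{3/2}(8k)\rfloor$.

The following is a weighted variant of the heavy path decomposition [ST83].

**Lemma 5.1.** *In polynomial time, $E$ can be partitioned into vertical paths, called chains, so that every arm meets at most $L$ chains.*

*Proof.* We work from the root downwards. For an arm $A$ and an edge $e\in A$, let $\varphi(A,e)=(3/2)^{j-1}$, where $j$ is the number of chains met by $A$ from its top edge down to $e$. Let $\Phi(e)=\sum_{A\ni e}\varphi(A,e)$.

Every edge at the root starts a chain. The chain of an edge $e$ continues into a child edge $f$ that maximizes $\sum_{A\ni e,f}\varphi(A,e)$. All other child edges start new chains.

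We show by induction that $\Phi\le7k$ on top edges of chains and $\Phi\le8k$ on all edges. Edges at the root have $\Phi\le k$. Suppose that $e$ lies in a chain with top edge $h$. An arm through $e$ either contains $h$, and then has the same value at $e$ and $h$, or has value 1 at $e$. So $\Phi(e)\le\Phi(h)+k\le8k$.

Suppose that a child edge $f$ of $e$ starts a chain. The arms through both $e$ and $f$ contribute at most $\Phi(e)/2$ to $\Phi(e)$. So $\Phi(f)\le\frac34\Phi(e)+k\le7k$.

It follows that $(3/2)^{j-1}\le8k$ throughout, that is, $j\le L$. ∎

Say that a chain $Q'$ is *above* a chain $Q$ if the top edge of $Q'$ is a proper ancestor of the top edge of $Q$. Call $Q'$ a *rival* of $Q$ if, in addition, some commodity meets both.

**Lemma 5.2.**

- *(a) Every chain has at most $L$ rivals.*
- *(b) Let $\mathcal K$ be a set of chains none of which is a rival of another. Then every commodity meets at most two chains of $\mathcal K$. If it meets two, it meets each in a segment that begins with the top edge.*

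*Proof.* (a) Let $h$ be the top edge of $Q$, and let $P_i$ meet $Q$ and a chain $Q'$ above $Q$. The chain $Q'$ contains neither $h$ nor an edge below $h$, so $h\in P_i$. Let $A$ be the arm of $P_i$ through $h$, and let $v$ be the apex.

If $Q'$ meets $A$, it does so above $h$. Otherwise $Q'$ meets the other arm, and its top edge lies above $v$. Then $Q'$ contains the parent edge of $v$.

Now take an arm $A^*$ through $h$ with the highest apex. Every rival meets $A^*$ or contains the parent edge of that apex. Since $Q$ itself meets $A^*$, there are at most $(L-1)+1$ rivals.

(b) If $P_i$ meets two chains of $\mathcal K$, neither is above the other. So the branches that hang from their top edges are disjoint. The path $P_i$ then contains both top edges and has one end in each branch. Both claims follow. ∎

**Theorem 5.3.** *Let $J=\lceil\log(k+1)\rceil$ and $r\ge24L(2J+1)$. On trees of congestion at most $k$ and maximum degree at most $\Delta$, a feasible set of expected value at least $\mathrm{OPT}/r$ can be found in time $O^*(2^{O(k\Delta\log^4k/r^2)})$.*

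*Proof.* We may assume $r<n$, since otherwise the best feasible set with at most one edge suffices. Put $p=12(2J+1)/r\le1/(2L)$. *Sample* each chain independently with probability $p$. *Keep* a sampled chain if none of its rivals is sampled. Each chain is kept with probability at least $p/2$, and the set $\mathcal K$ of kept chains satisfies the hypothesis of Lemma 5.2(b).

*(1) Candidate solutions.* Call a subset $F$ of a chain $Q$ *admissible* if $|F\cap P_i|\le\lceil u_i/3\rceil$ for all $i$. For $0\le a\le|Q|$, let $f_Q(a)$ be the largest weight of an admissible set that avoids the top $a$ edges of $Q$. The constraints form an interval matrix, so this value and an optimal set can be found in polynomial time [Fer26, Proposition 6.2].

For $j=0,\dots,J$, let $F^j_Q$ be an optimal set for the largest $a$ with $f_Q(a)\ge2^{-j}f_Q(0)$. Let $H_j$ be the graph on $\mathcal K$ with vertex weights $w(F_Q^j)$, in which $Q$ and $Q'$ are adjacent if a commodity of budget 1 meets both $F^j_Q$ and $F^j_{Q'}$.

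Every commodity meets at most two kept chains, and $2\lceil u/3\rceil\le u$ for all nonnegative integers $u\ne1$. So the union of the sets $F_Q^j$ over an independent set of $H_j$ is feasible. Let $W$ be the largest weight of an independent set in any $H_j$.

By Lemma 5.2(b), each $H_j$ has maximum degree at most $k$. Colouring $H_0$ with $k+1$ colours gives

$$\sum_{Q\in\mathcal K}f_Q(0)\le(k+1)W.\tag{4}$$

*(2) Their value.* Fix an optimal set $F^*$. Number the edges of $F^*\cap Q$ from the top, and let $G_Q$ be the heaviest residue class modulo 3. Then $G_Q$ is admissible, and $\sum_Qw(G_Q)\ge\mathrm{OPT}/3$.

For $Q\in\mathcal K$ with $w(G_Q)>0$, let the *level* of $Q$ be the least $j\ge1$ with $w(G_Q)\ge2^{-j}f_Q(0)$. By (4), the chains of level greater than $J$ contribute at most $W$ to $\sum_{Q\in\mathcal K}w(G_Q)$.

Let $Q$ have level $j\le J$. Then $w(G_Q)\le2^{1-j}f_Q(0)\le2w(F_Q^j)$. If the highest edge of $G_Q$ is edge number $a+1$ of $Q$, then $f_Q(a)\ge2^{-j}f_Q(0)$, so $F_Q^j$ avoids the top $a$ edges. Hence every top segment of $Q$ that meets $F_Q^j$ also meets $G_Q$.

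By Lemma 5.2(b) and the feasibility of $F^*$, the chains of level $j$ are therefore independent in $H_j$. They contribute at most $2W$. Summing over the levels and taking expectations gives

$$\mathbb E[W]\ge\frac1{2J+1}\cdot\frac p2\cdot\frac{\mathrm{OPT}}3=\frac{2\,\mathrm{OPT}}r.$$

*(3) Computing $W$.* For a vertex $v$ of the tree, let $\Gamma_v$ be the graph on all chains in which two chains are adjacent if some commodity path containing $v$ meets both. At most $k\Delta$ paths contain $v$, and each meets at most $2L$ chains. So $\Gamma_v$ has at most $2k\Delta L^2$ edges.

Put $\lambda=2k\Delta L^2p^2$ and $\tau=\lceil6\lambda+\log(nr)\rceil$. The probability that the sampled chains span a matching of size $\tau$ in $\Gamma_v$ is at most $\lambda^\tau/\tau!\le(e\lambda/\tau)^\tau\le2^{-\tau}$.

For every $v$, the algorithm computes a maximal matching of $\Gamma_v$ on the sampled chains. If one of these has at least $\tau$ edges, it returns the empty set. This happens with probability at most $1/r$, so it costs at most $\mathrm{OPT}/r$ in expectation.

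Otherwise, the set $C_v$ of matched chains has fewer than $2\tau$ members and covers all edges of $\Gamma_v$ between sampled chains. Place each chain at the lower end of its top edge. Distinct chains get distinct places.

Given $X\subseteq\mathcal K$, choose a vertex $v$ such that each component of $G-v$ holds at most $|X|/2$ chains of $X$. Delete $C_v$ from $H_j$, together with the chain placed at $v$, if there is one. A commodity that joins chains placed in different components contains both top edges, and hence contains $v$. So no edge of $H_j$ between different components remains.

By (F3), a solution of value $W$ can now be found in time $O^*(2^{O(\tau)})$. Finally, $\tau=O(k\Delta\log^4k/r^2+\log n)$. ∎

### 5.2 The lower bound

We need (F2) for all exponents below 1. The extension uses the randomized graph product of [BS92], and we include it for completeness.

**Lemma 5.4.** *Assume rETH, and let $0<c<1$ and $0<\varepsilon<1-c$. No randomized algorithm approximates independent set on $N$ vertices within $O(N^c)$ in time $2^{O(N^{1-c-\varepsilon})}$.*

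*Proof.* Suppose that one does. Put $a=(1+\varepsilon/2)/(1-c)$, choose an integer $q$ with $b:=(a-1)/q\le\varepsilon/4$, and let $\eta=\varepsilon/(4q)$. We approximate independent set within $h^b$ in a graph $H_0$ on $h$ vertices, by taking the better of two solutions.

The first is found by trying all sets of at most $\lceil h^{1-b-\eta}\rceil$ vertices. It is good enough if $\alpha(H_0)\le h^{1-\eta}$.

For the second, assume $\alpha(H_0)>h^{1-\eta}$. Draw $N=\lceil h^a\rceil$ independent uniform $q$-tuples of vertices. Let $H$ be the graph on these samples in which two are adjacent if their entries together do not form an independent set. With high probability $\alpha(H)\ge Nh^{-\varepsilon/4}/2$. The algorithm then returns $\Omega(h^{1+\varepsilon/4})$ samples, whose entries form an independent set $I$ of $H_0$.

A fixed set of at most $h^{1-b}$ vertices contains at most $Nh^{-bq}\le2h$ samples in expectation. By the Chernoff bound it contains $12h$ or more with probability at most $2^{-12h}$. A union bound over all such sets shows that $|I|>h^{1-b}\ge\alpha(H_0)/h^b$ with high probability.

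Since $N^{1-c-\varepsilon}=O(h^{1-\varepsilon/2})$, the total time is $2^{O(h^{1-b-\eta/2})}$. This contradicts (F2). ∎

**Theorem 5.5.** *Assume rETH. Let $\delta\ge0$, $0<\beta<\min\{1,\frac{1+\delta}2\}$ and $0<\varepsilon<1+\delta-2\beta$. Then $\mathrm{FZ}^\delta$ has no randomized $k^\beta$-approximation with running time $O^*(2^{O(k^{1+\delta-2\beta-\varepsilon})})$. This holds even on instances of size $k^{O(1)}$ with all budgets 1.*

*Proof.* Suppose that it has one. Choose $\eta>0$ with $2\eta\le\varepsilon$ and $\beta+\eta<1$, and put

$$\nu=1+\delta-\beta-\eta,\qquad d=\lfloor k^{\beta+\eta}\rfloor,\qquad s=\lfloor k/(d+1)\rfloor.$$

Then $\Delta_\delta(k)\,s=\Theta(k^\nu)$. Given a graph $H$ on $N$ vertices, take the least $k$ with $\Delta_\delta(k)\,s\ge N$. Thus $N=\Theta(k^\nu)$.

We lower the degree of $H$ by standard branching (see [BCL+19]). While some vertex has degree greater than $d$, either delete it, or put it into the solution and delete it with its neighbours. A branch has at most $N$ steps, and at most $N/d$ of them are of the second kind. So there are at most $(N+1)^{N/d}=2^{O(k^{\nu-\beta-\eta}\log k)}$ branches.

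Each branch ends with a graph of maximum degree at most $d$. Lemma 4.1 turns it into an instance of $\mathrm{FZ}^\delta$ with congestion at most $k$. Run the assumed algorithm on each instance, add the vertices chosen along its branch, and return the best result.

One branch agrees with a maximum independent set of $H$. So the ratio is $O(k^\beta)=O(N^c)$, where $c=\beta/\nu<1$. Since $0<1+\delta-2\beta-\varepsilon\le\nu-\beta-\eta$, the total time is

$$2^{O(k^{\nu-\beta-\eta/2})}=2^{O(N^{1-c-\eta/(2\nu)})}.$$

This contradicts Lemma 5.4. ∎

The two theorems also settle the polynomial-time exponent when the congestion is polylogarithmic.

**Corollary 5.6.** *Fix $C>1$, and consider subcubic trees with $n$ vertices and congestion at most $(\log n)^C$. The ratio $(\log n)^{(C-1)/2+o(1)}$ is attainable in expectation in polynomial time. Under rETH, the ratio $(\log n)^{(C-1)/2-\varepsilon}$ is not, for any $0<\varepsilon<(C-1)/2$.*

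*Proof.* For the first claim use Theorem 5.3 with $k=\lceil(\log n)^C\rceil$ and $r=24L(2J+1)(\log n)^{(C-1)/2}$.

For the second, pad the instances of Theorem 5.5 with $\delta=0$ to $n=2^{\lceil k^{1/C}\rceil}$ vertices, by attaching an unused path to a leaf. For large $k$ the assumed algorithm then has ratio at most $k^\beta$, where $\beta=(C-1-\varepsilon)/(2C)$. It runs in time $2^{O(k^{1/C})}$, and $1/C<1-2\beta$. This contradicts Theorem 5.5. ∎

## 6 Host graphs of bounded treewidth

The algorithms of [Fer26, Theorem 5.1] work on every host graph. The last theorem shows how much of the gain from bounded degree remains beyond trees.

**Theorem 6.1.** *Let $t\ge1$, $\Delta\ge4$, $k\ge2$ and $M=\min\{k,\sqrt{tk\Delta}\}$. On host graphs of treewidth at most $t$ and maximum degree at most $\Delta$, with congestion at most $k$, the integrality gap lies between $M/8$ and $9M/4$. The upper bound is achieved by a deterministic polynomial-time rounding.*

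*Proof. Upper bound.* We verify the hypothesis of Lemma 3.2. Every cell lies on one edge and in at most $k$ pieces, so $\mu(N[c])\le k+1\le 9k/4$.

Put $K=(t+1)k\Delta/2\le tk\Delta$, and assume $\mu(A)>\sqrt K$. In the binary tree of (F4), take a lowest node for which the set $S$ of cells on the edges below it has mass greater than $\sqrt K$. This node is not a leaf, since an edge has mass at most 1. Hence $\mu(S)\le2\sqrt K$.

A piece that meets $S$ and its complement has cells on both sides of one of the at most $t+1$ boundary vertices. Such a vertex is an inner vertex of at most $k\Delta/2$ commodity paths, and each of them has at most one piece with cells on both sides of it. So there are at most $K$ such pieces. Lemma 3.3 with $Z=S$ gives a cell $c\in A$ with

$$\mu(N[c])\le2\sqrt K+\frac K{4\sqrt K}\le\frac94\sqrt{tk\Delta}.$$

*Lower bound.* If $M<2\Delta$, the star of Theorem 4.2 with $D>M/2$ spokes suffices. Otherwise put $s=\lfloor M/(2\Delta)\rfloor$ and $N=\Delta s$, so that $M/4\le N\le M/2$.

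Take $\Delta$ grids with $t$ rows and $s$ columns. For $j=1,\dots,t$, join a new vertex $z_j$ to the first vertex of row $j$ in every grid. Number the columns $1,\dots,N$, and attach a pendant edge $e_a$ to the top vertex of column $a$. The maximum degree is at most $\Delta$. Sweeping each grid column by column, starting from the bag $\{z_1,\dots,z_t\}$, gives a tree decomposition of width $t$.

Give each $e_a$ a filler as in Lemma 4.1. For each pair $a<b$ add a commodity of weight 0 and budget 1. Its path starts with $e_a$ and goes down column $a$ to the row $j\equiv a+b\pmod t$. It follows that row to column $b$, through $z_j$ if the grids differ, and then goes up to $e_b$.

Pendant edges and column edges carry at most $N\le k$ commodities. An edge in row $j$ of a grid, including the edge to $z_j$, carries only pairs with $a+b\equiv j$ that have a member in this grid. Their number is at most

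$$s\lceil N/t\rceil\le\frac{N^2}{t\Delta}+s\le\frac k4+\frac k2\le k.$$

As in Theorem 4.2, $\mathrm{OPT}=1$ and $\mathrm{LP}\ge N/2\ge M/8$. ∎

**Scope and priority.** No proof relies on a computation. The facts (F1)–(F4), the fractional local ratio method, the star example, degree reduction by branching and the randomized graph product belong to the cited authors. To our knowledge, the exact gap $(k+1)/2$ for general trees and the bounds involving the maximum degree are new. The comparison with [FLPP26] is based on its main text and not on its appendices. Nothing is claimed about the drop-out model of [HKP+25], or about the best ratio for fixed $k$ on trees of unbounded degree.
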